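\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Distributed Mode-Suppression: Stable and Scalable for Every File Size, and Near-Optimal for Large Files under Heavy Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A P2P swarm whose peers leave on completion can become unstable when one chunk becomes rare. Mode-suppression prevents this by blocking the most frequent chunks, but it needs global chunk counts. Its distributed version (DMS) blocks only the most frequent chunks in a fresh sample of three peers. Reddyvari, Parag and Shakkottai noted that DMS is stable for two chunks, conjectured that it is stable for any number $m$ of chunks, and observed near-optimal download times in simulations. We prove the conjecture in the random-contact model, for every arrival rate and every positive seed rate. We also show that, for each $m$, the mean sojourn time is bounded uniformly in the arrival rate. Finally, for all sufficiently large $m$, we show that as the arrival rate tends to infinity the mean sojourn time is asymptotically at most $m+m^{0.97}$ mean inter-contact times. No policy can do better than $m$ in this limit. The first two results come from a multiplicative Lyapunov function. The third comes from a bound on every bounded complete trajectory of the large-system limit, and does not require convergence to an equilibrium.
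\end{abstract}

\section{Introduction}

In a peer-to-peer (P2P) network such as BitTorrent~\cite{cohen}, a file is cut into $m$ chunks, and peers upload the chunks they hold while collecting the rest. Upload capacity then grows with demand. The hope is that a single seed of fixed capacity can serve any arrival rate, with a download time close to that of $m$ uninterrupted transfers.

Hajek and Zhu~\cite{hz} showed how this can fail. Suppose that contacts are random, that peers leave on completion, and that a useful chunk is transferred whenever possible. Then the swarm is unstable once the arrival rate exceeds the seed rate. Nearly all peers end up in a \emph{one-club} that lacks a single chunk, and the few peers that obtain this chunk leave before they can spread it. This is the \emph{missing chunk syndrome}.

Reddyvari, Parag and Shakkottai~\cite{rps} proposed to withhold the most frequent chunks. They proved that this policy, mode-suppression (MS), is stable and has a sojourn time that stays bounded as the arrival rate grows. Since MS uses the chunk counts of the whole swarm, they also proposed \emph{distributed mode-suppression} (DMS), which suppresses the mode of three randomly sampled peers. DMS needs no memory, no tracker and no tuning parameter, and its simulated sojourn time was close to the minimum possible. Its stability was established only for $m=2$, and the case $m>2$ was left as a conjecture.

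The difficulty is that DMS leaks. Under MS, nobody can download a chunk of a dominant one-club. Under DMS, a single partly filled peer in the sample changes the local mode and releases chunks of the club. These leaks carry newcomers into the club, and they also carry holders of the rare chunk out of the system. The second effect is of the same order as the spread of the rare chunk, so stability depends on which of the two is larger.

\subsection{Related Work on Stable Algorithms}

Massouli\'e and Vojnovi\'c~\cite{mv} studied the deterministic limit of a swarm in which each arriving peer is handed one chunk, and found near-optimal sojourn times at its equilibrium. Zhu and Hajek~\cite{zh} proved stability when peers stay long enough after completion to upload one more chunk. We make neither assumption.

The closest local policy is the rare chunk rule of Reittu~\cite{reittu}, which allows only chunks held by exactly one of three sampled peers. Norros, Reittu and Eirola~\cite{nre} analyzed two-chunk systems of this kind, and showed that plausible local rules can be unstable or oscillate heavily. O\u{g}uz, Anantharam and Norros~\cite{oan} proved that the rare chunk and common chunk rules are stable for every $m$. Both rules prevent a peer from completing by downloading a chunk that the one-club holds, unless that chunk or the peer's other chunks pass a rarity test. We borrow from~\cite{oan} the idea of a Lyapunov function that penalizes a shortage of empty peers as well as a shortage of any chunk.

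Among policies with global information, Bilgen and Wagner~\cite{bw} proved that group suppression is stable for $m=2$. Khan, Moharrami and Subramanian~\cite{kms} combined rarest-first with probabilistic mode-suppression. Their sojourn time bound, like that of~\cite{rps}, is uniform for large arrival rates, but is a polynomial in $m$ of degree greater than one.

\subsection{Main Results}

Let $\lambda$, $\mu$ and $U$ be the arrival, contact and seed rates, and let $W$ be the stationary mean sojourn time. We prove three results about DMS in the model of~\cite{rps}.
\begin{enumerate}
\item DMS is stable for all $m\ge2$ and all $\lambda,\mu,U>0$ (Theorem~\ref{thm:stable}). This is the conjecture of~\cite{rps}.
\item For fixed $m$, $\mu$ and $U$, the sojourn time $W$ is bounded over all $\lambda>0$ (Theorem~\ref{thm:scale}).
\item There is an absolute constant $m_0$ such that, for $m\ge m_0$ and all $\mu,U>0$,
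\[
\frac m\mu\le\liminf_{\lambda\to\infty}W\le\limsup_{\lambda\to\infty}W\le\frac{m+m^{0.97}}{\mu}
\]
(Theorem~\ref{thm:opt}). The lower bound holds for every stable policy.
\end{enumerate}
Thus both guarantees of MS survive when global counts are replaced by three samples. Moreover, for large files under heavy load, the fraction of wasted contacts tends to zero. The third result is asymptotic: $\lambda$ tends to infinity first, and our $m_0$ is far beyond practical file sizes.

\section{System Model}

\subsection{Contact Processes}

A file has $m\ge2$ chunks, indexed by $[m]$. Peers arrive with no chunks according to a Poisson process of rate $\lambda$, and leave as soon as they hold all chunks. Each peer has a Poisson clock of rate $\mu$, and a permanent seed holding the whole file has a Poisson clock of rate $U$. All these processes are independent. Each tick results in at most one instantaneous chunk transfer.

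\subsection{State Space}

The \emph{type} of a peer is the nonempty set $a\subseteq[m]$ of chunks that it \emph{lacks}. The state is $x=(x_a)$, where $x_a$ is the number of peers of type $a$. We write
\[
N=\sum_a x_a,\qquad \Omega=\sum_a|a|x_a,\qquad u_i=\sum_{a\ni i}x_a,\qquad y_i=N-u_i,\qquad \pi_i=\frac{y_i}{N}.
\]
Peers of type $[m]$ are called \emph{empty}, and $x_0$ denotes their number.

\subsection{State Transitions}

An arrival increases $x_0$ by one. A download of $i\in a$ changes a peer's type from $a$ to $a\setminus\{i\}$, and the peer departs if this set is empty. Let $Q$ be the generator, $r(x)$ the total download rate, and $d(x)\le r(x)$ the departure rate. We work on the states reachable from $x=0$. The system is \emph{stable} if the chain is positive recurrent. In that case $W=\E[N]/\lambda$ by Little's law.

\section{Distributed Mode-Suppression Policy}

We recall the policy from~\cite{rps}. At a tick of its clock, a peer of type $a$ samples three peers uniformly from all $N$ peers, with replacement. The \emph{count} of a chunk is the number of samples that hold it. The \emph{local mode} is the set of chunks of largest count if that count is at least two, and is empty otherwise. The local mode is \emph{suppressed}, unless it equals $[m]$, in which case nothing is suppressed. The \emph{offer} $O$ is the set of unsuppressed chunks with positive count. The peer downloads a uniformly chosen chunk of $O\cap a$, if there is one.

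At a tick of its own clock, the seed picks a uniform peer, and three samples are drawn as above. The seed uploads a uniformly chosen unsuppressed chunk that the peer lacks, if there is one.

\subsection{Properties of the Suppressed Set}

Fix a chunk $j$. Following~\cite{hz}, we divide the peers into three groups:
\begin{itemize}
\item the \emph{club} consists of the $\gamma N$ peers of type $\{j\}$;
\item the \emph{holders} are the $y=hN$ peers that hold $j$;
\item the other $e=\varepsilon N$ peers, which lack $j$ and some other chunk, are \emph{young}.
\end{itemize}
The \emph{level} of a type $a$ is $|a\setminus\{j\}|$.

\begin{lemma}\label{lem:offer}
(a) A chunk of count one is offered. A chunk of count three is suppressed, and if there is such a chunk, then all chunks of count two are offered. In particular, $i$ is offered with probability between $3\pi_i(1-\pi_i)^2$ and $3\pi_i(1-\pi_i)$.

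(b) Suppose that two samples are in the club and the third has type $b$. If $b$ is young and $b\ne[m]$, then $O=b\setminus\{j\}$. If $b=[m]$, then $O=\emptyset$. If $b$ is a holder, then $j\in O\subseteq b\cup\{j\}$.
\end{lemma}
\begin{IEEEproof}
No peer holds every chunk, so a local mode of count three is never $[m]$. This gives (a). Part (b) follows from (a), except when $b=[m]$. In that case the local mode is $[m]\setminus\{j\}$ and nobody in the sample holds $j$.
\end{IEEEproof}

\subsection{Transition Rates of the Contact Process}

By rescaling time, we take $\mu=1$ in all proofs.

\begin{lemma}\label{lem:rates}
Let $N\ge1$.

(a) If a fraction $1-\rho$ of the peers have the same type, then each peer downloads at rate at most $3\rho+U/N$.

(b) For every $j$, we have $d\le4y_j+U$.

(c) We have $r\ge r_0\triangleq2^{-4m}U$. If no type has more than $(1-\delta)N$ peers, then $r\ge c(m,\delta)N$ with $c(m,\delta)>0$.
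\end{lemma}
\begin{IEEEproof}
(a) Three samples of the same type offer nothing.

(b) Apart from the seed's uploads, holders depart at total rate at most $y_j$, and club members at total rate at most $3hN$.

(c) Some type has at least $2^{-m}N$ peers. The seed uploads whenever its target and the three samples all have this type. Under the second hypothesis, there are two types $a,a'$ with at least $\delta2^{-m}N$ peers each, labeled so that $a\not\subseteq a'$. A peer of type $a$ that samples $(a,a,a')$ downloads a chunk.
\end{IEEEproof}

By (c), every state leads to $x=0$, so the chain is irreducible.

\section{Stability Region of Distributed Mode-Suppression}\label{sec:stab}

{\bf Foster--Lyapunov criterion}~\cite{mt}: {\it An irreducible, nonexplosive chain is positive recurrent if there are a function $V\ge0$, a finite set $F$ and constants $\epsilon,C>0$ such that $QV\le-\epsilon+C1_F$.}

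Our chain is nonexplosive, since each peer causes at most $m+1$ transitions. To build $V$, define for each chunk $j$ and each unordered pair $\{i,j\}$
\[
Z_j=\sum_{b\not\ni j}(3|b|+4)x_b,\qquad M_{ij}=\sum_a|a\setminus\{i,j\}|\,x_a,\qquad D_{ij}=\sum_a\phi_{ij}(a)x_a,
\]
where
\[
\phi_{ij}(a)=\begin{cases}0,&a\in\{\emptyset,\{i\},\{j\}\},\\-1,&a=[m],\\ \sigma_{|a|-1},&\{i,j\}\subseteq a\ne[m],\\-9,&\text{otherwise},\end{cases}
\]
with $(\sigma_1,\sigma_2,\sigma_3)=(5,3,1)$ and $\sigma_l=0$ for $l\ge4$. Put
\begin{align*}
\chi_{ij}&=\log\Big(1+\frac{(D_{ij}^+)^2}{(M_{ij}+z')^2}\Big),\\
H&=-\sum_j\log\frac{Z_j+z}{\lambda}-\theta\log\frac{x_0+z}{\lambda}+K_1\sum_{\{i,j\}}\chi_{ij},\\
G&=H+K_2\log\Big(1+\frac\Omega\lambda\Big)+\frac{K_3\lambda}{\lambda+N},\qquad V=\exp(G).
\end{align*}
The parameters will depend only on $m$ and $U$. They satisfy $\theta\le1\le K_1$ and $z'\ge K_1z$, with $z$ large. For $m=2$, we have $\chi_{12}=0$.

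The weight in $Z_j$ plays the role of a reproductive value in a branching process: a holder that lacks many chunks will stay longer and make more copies of $j$. Near a one-club, $Z_j$ grows unless most young peers lack only $j$, one common chunk $i$, and very few others. The quantity $D_{ij}$ detects such states, and we will show that it then decreases quickly. The term in $x_0$ rewards the accumulation of young peers. The last two terms of $G$ control the total population.

Let $\Gamma$ be the number of summands in $G$, counting those of $H$ separately. For a function $f$, write $\Delta f=f(x')-f(x)$ and define
\[
\cQ f=\sum_{\text{downloads}}Q(x,x')\Delta f,\qquad \cD f=\sum_{\text{downloads}}Q(x,x')\big(\Delta f+\Gamma(\Delta f)^2\big).
\]
By $\cD$ of a sum of summands of $G$, we mean the sum of their individual values. Since $\exp(s)-1\le s+s^2$ for $s\le1$, we have $\cQ V\le V\,\cD G$ whenever all jumps of $G$ are at most one.

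Throughout this section and the next, $c$ and $C$ are positive constants that depend only on $m$ and $U$. Until the parameters are fixed, only terms written $O(1/N)$ hide a dependence on them. We let $\rho$ be the fraction of peers outside a most numerous type.

\begin{lemma}\label{lem:crude}
For large $z$, each summand of $H$ has jumps of size at most $C/z$. For $N\ge1$, the following hold.

(a) $\cD(-\log(Z_j+z))\le C\rho+O(1/N)$. An upward jump of $Z_j$ with rate $q$ adds at most $-cq/(Z_j+z)$ to this bound.

(b) $\cD(-\theta\log(x_0+z))\le C\theta\rho+O(1/N)$.

(c) $\cD(K_1\chi_{ij})\le CK_1\rho+O(1/N)$. Also, with $D=D_{ij}$, $M=M_{ij}$ and $\tilde M=M+z'$,
\begin{equation}\label{eq:chi}
\cD(K_1\chi_{ij})\le\frac{2K_1D^+}{\tilde M^2+(D^+)^2}\Big(\cQ D-\frac D{\tilde M}\cQ M\Big)+\frac{CK_1^2\rho}{z'}+O(1/N).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Only downloads by the $y_j\le Z_j$ holders decrease $Z_j$, and only downloads by the $x_0$ empty peers decrease $x_0$. So (a) and (b) follow from Lemma~\ref{lem:rates}(a).

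For (c), let $m\ge3$. Downloads by peers of types $\{i\}$ and $\{j\}$ change neither $M$ nor $D$. At most $M$ peers have a type not contained in $\{i,j\}$, and $D\ge5x_{\{i,j\}}-9M$. Hence
\begin{equation}\label{eq:count}
N-x_{\{i\}}-x_{\{j\}}\le C(M+D^+).
\end{equation}
Write $\chi_{ij}=\log(\tilde M^2+(D^+)^2)-2\log\tilde M$. The first logarithm is continuously differentiable in $(M,D)$. Its first derivatives are $O((\tilde M+D^+)^{-1})$, and its second derivatives are $O((\tilde M+D^+)^{-2})$ almost everywhere. The second logarithm satisfies the same bounds with $\tilde M$ alone, and at most $M$ peers can change it. Both claims now follow from Taylor's formula, \eqref{eq:count} and Lemma~\ref{lem:rates}(a).
\end{IEEEproof}

The next lemma describes how young peers act on one another near a one-club. Fix $i\ne j$ and write $\phi=\phi_{ij}$. For young types $a$ and $b$, let $P_b\phi(a)$ be the average of $\phi(a\setminus\{i'\})$ over $i'\in(a\cap b)\setminus\{j\}$. If this set is empty, let $P_b\phi(a)=\phi(a)$. Define
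\[
D^\circ_i=\sum_{a\text{ young}}\phi(a)x_a,\qquad R=\sum_{a\text{ young}}\ \sum_{b\text{ young},\,b\ne[m]}x_ax_bP_b\phi(a).
\]
Let $X_k$ be the number of nonempty young peers of level $k$ that lack $i$, and let $X=\sum_kX_k$.

\begin{lemma}\label{lem:cone}
If $m\ge3$ and $D_i^\circ\ge0$, then $X\ge e/6$ and $R\le-X(X-X_1)/m$.
\end{lemma}
\begin{IEEEproof}
Let $o$ be the number of young peers that hold $i$. The hypothesis says that $9o+x_0\le\sum_k\sigma_kX_k$. Therefore $e=X+o+x_0\le6X$.

If $a$ holds $i$, then $P_b\phi(a)\le0$, and $P_b\phi(a)=-9$ for $b=\{i,j\}$. If $a=\{i,j\}$, then $P_b\phi(a)$ is $0$ when $i\in b$ and $5$ otherwise. Together, these types $a$ contribute at most $-9oX_1+5oX_1\le0$ to $R$.

Now let $a\ni i$ have level $l\ge2$, where $a=[m]$ is allowed. If $i\notin b$, then $P_b\phi(a)\le\sigma_{l-1}$. If $b\ni i$ has level $k$, then $i$ is chosen with probability at least $1/\min(k,l)$, and this leads to a type with $\phi=-9$. Using $o\le\sum_k\sigma_kX_k/9$, we obtain
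\[
\sum_bx_bP_b\phi(a)\le\sum_kX_k\Big[\sigma_{l-1}\Big(1+\frac{\sigma_k}9\Big)-\frac{9+\sigma_{l-1}}{\min(k,l)}\Big].
\]
The bracket is bounded as follows.
\begin{itemize}
\item For $l=2$, it is $70/9-14$ if $k=1$, and at most $20/3-7$ if $k\ge2$.
\item For $l=3$, it is $14/3-12$ if $k=1$, $4-6$ if $k=2$, and at most $10/3-4$ if $k\ge3$.
\item For $l=4$, it is at most $14/9-5/2$.
\item For $l\ge5$, it is at most $-9/m$.
\end{itemize}
All these values are at most $-1/m$, and there are at least $X-X_1$ peers with such a type $a$.
\end{IEEEproof}

\begin{lemma}\label{lem:club}
The parameters $z,K_1,\theta,z'$ can be chosen so that the following holds for all small $\delta>0$. If the club of $j$ has $\gamma=1-\rho>1-\delta$, and $h<\delta\rho$, then
\[
\cD\Big(-\log(Z_j+z)-\theta\log(x_0+z)+K_1\sum_{i\ne j}\chi_{ij}\Big)\le-\frac{c\rho}z+O(1/N).
\]
\end{lemma}
\begin{IEEEproof}
We have $e\ge\rho N/2$ and $y\le2\delta e$. If $e<z'$, then $\rho=O(1/N)$ and Lemma~\ref{lem:crude} suffices. So assume that $e\ge z'$.

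Call a peer's contact \emph{principal} if the sample consists of two club members and one young peer. Each peer makes non-principal downloads, including those from the seed, at rate at most
\[
3h+3\rho^2+U/N\le\eta\triangleq6\delta\rho+U/N.
\]

\emph{The terms $\chi_{ij}$.} The first term in \eqref{eq:chi} vanishes unless $D>0$. Suppose that $D>0$, so that $m\ge3$. Holders have $\phi\le0$, so $0<D\le D_i^\circ\le5e$. Let $\tilde e=e-x_0$. Lemma~\ref{lem:offer}(b) gives
\[
\cQ D\le\frac{3\gamma^2}N(R-\tilde eD_i^\circ)+C\eta e,\qquad -\cQ M\le M\Big(\frac{3\gamma^2}N(\tilde e-X_1)+\eta\Big).
\]
The second bound holds because a principal contact with a peer of type $\{i,j\}$ offers only $i$, which does not affect $M$. Consequently,
\[
\cQ D-\frac D{\tilde M}\cQ M\le\frac{3\gamma^2}N(R-X_1D_i^\circ)+C\eta e.
\]
By Lemma~\ref{lem:cone}, $R-X_1D_i^\circ\le0$. By \eqref{eq:count}, the prefactor in \eqref{eq:chi} is at most $CK_1/e$.

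If $D_i^\circ>e/6$, we can say more. Then $D\ge D_i^\circ-9y\ge e/7$ and $\tilde M\le Ce$, so the prefactor is at least $cK_1/e$. Also, Lemma~\ref{lem:cone} gives $R-X_1D_i^\circ\le-e^2/(36m)$. In all cases, therefore,
\begin{equation}\label{eq:chidrift}
\cD(K_1\chi_{ij})\le-c_1K_1\rho\ind{D_i^\circ>e/6}+C(K_1\delta+K_1^2/z')\rho+O(1/N).
\end{equation}

\emph{The term $Z_j$.} Suppose that $D_i^\circ\le e/6$ for all $i\ne j$. For a young type $a$ of level $l$ and a holder type $b$, set
\[
g(a,b)=\frac{3l+4}{1+|a\cap b|}-\big(3+4\cdot\ind{|b|=1}\big)\ind{a\ne[m],\ a\cap b\ne\emptyset}.
\]
The first term accounts for $a$ obtaining $j$ from $b$. The second accounts for the weight that $b$ loses in a principal contact with $a$. The seed uploads $j$ whenever it picks a young peer and all three samples are in the club. Thus
\[
\cQ Z_j\ge\sum_{b\not\ni j}x_b\Big(\frac{3\gamma^2}N\sum_{a\text{ young}}x_ag(a,b)-7\eta\Big)+7U\varepsilon\gamma^3.
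\]
If $|b|\ge2$, then $g(a,b)\ge1/(l+1)\ge1/m$. If $b=\{i\}$, then
\[
4g(a,\{i\})+3\phi_{ij}(a)\ge1.
\]
Indeed, $4g=6l-20$ when $i\in a\ne[m]$, while $4g\ge28$ when $i\notin a$, and $4g\ge14$ when $a=[m]$. Hence $\sum_ax_ag(a,\{i\})\ge(e-3D_i^\circ)/4\ge e/8$.

For small $\delta$, it follows that $\cQ Z_j\ge c\rho(y+1)-Cy/N$. The jumps of $Z_j$ are bounded and have total rate at most $C\rho(y+1)+Cy/N$. Since $Z_j\le(3m+4)y$, for large $z$ we get
\begin{equation}\label{eq:Zdrift}
\cD(-\log(Z_j+z))\le-\frac{c\rho(y+1)}{Z_j+z}+\frac{C\rho(y+1)}{(Z_j+z)^2}+O(1/N)\le-\frac{c_2\rho}z+O(1/N).
\end{equation}

\emph{Choice of parameters.} Fix such a $z$. Choose $K_1$ so that $c_1K_1$ exceeds by one the sum of the constants in Lemma~\ref{lem:crude}(a) and (b). Then choose $\theta$ small, $z'$ large and $\delta$ small, so that the term in Lemma~\ref{lem:crude}(b) and the error terms in \eqref{eq:chidrift} are together a small multiple of $\rho/z$. If some $D_i^\circ>e/6$, the claim follows from \eqref{eq:chidrift} and Lemma~\ref{lem:crude}. Otherwise it follows from \eqref{eq:Zdrift}.
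\end{IEEEproof}

We now fix $z,K_1,\theta,z'$ and absorb them into the constants.

\begin{proposition}\label{prop:H}
For $N\ge1$, we have $\cD H\le C$ and $\cD H\le-cx_0/N+C(r+1)/N$.
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{lem:crude} gives $\cD H\le C(\rho+1/N)$, and hence the first bound. For the second, fix a small $\delta$ and let $a^*$ be a most numerous type. We consider four regions.

\textbf{Region 1: $\rho\ge\delta$.} Here $r\ge cN$ by Lemma~\ref{lem:rates}(c), so the first bound implies the second.

\textbf{Region 2: $\rho<\delta$ and $|a^*|\ge2$.} Take $j\in a^*$. A peer of type $a^*$ obtains $j$ with probability at least $1/m$ when it samples one holder and two peers of its own type. It also obtains $j$ with probability at least $1/m$ when the seed picks it and all three samples have its type. In both cases it stays in the system. So $Z_j$ jumps upward at rate at least $c(y_j+1)$. Lemma~\ref{lem:crude} gives $\cD H\le-c+C\delta+C/N$, which suffices for small $\delta$.

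\textbf{Region 3: $\rho<\delta$, $a^*=\{j\}$ and $h\ge\delta\rho$.} Club members download $j$ at total rate at least $3\gamma^3y$. Thus $r\ge c\rho N$. Since $x_0\le\rho N$, the bound $\cD H\le C(\rho+1/N)$ suffices.

\textbf{Region 4: $\rho<\delta$, $a^*=\{j\}$ and $h<\delta\rho$.} Apply Lemma~\ref{lem:club}, and note that $x_0\le\rho N$. The remaining summands of $H$ involve $Z_i$ with $i\ne j$, or $M_{ii'}$ with $j\notin\{i,i'\}$. These quantities are at least $N/2$. So each download changes these summands by $O(1/N)$, and they contribute at most $Cr/N$.
\end{IEEEproof}

\begin{theorem}\label{thm:stable}
DMS is stable for every $m\ge2$ and all $\lambda,\mu,U>0$.
\end{theorem}
\begin{IEEEproof}
Let $\lambda_0=r_0/(4m)$. If $\lambda\le\lambda_0$, then Lemma~\ref{lem:rates}(c) gives
\begin{equation}\label{eq:light}
Q\Omega^2=\lambda(2m\Omega+m^2)-r(2\Omega-1)\le-r_0\Omega/2+m^2\lambda,
\end{equation}
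which proves stability.

Now let $\lambda>\lambda_0$ and put $\Lambda=\lambda+N$. Whatever $K_2$ and $K_3$ are, there is a $C_1$ such that the last two summands of $G$ have small jumps when $\Lambda\ge C_1$, and then $|\Delta G|\le1$. Assume that $\Lambda\ge C_1$.

An arrival leaves $Z_j$ unchanged and does not increase $\chi_{ij}$. It therefore changes $G$ by at most
\[
\frac{K_2m}\Lambda-\frac\theta{2(x_0+z)}-\frac{K_3\lambda}{2\Lambda^2}.
\]
We use the inequality $\exp(p-q)-1\le2p-q/2$, valid for $p,q\in[0,1]$. Adding the downloads, and using $\lambda+\Omega\le m\Lambda$, we obtain
\begin{equation}\label{eq:master}
\frac{QV}V\le\underbrace{\cD H-\frac{K_2r}{2m\Lambda}+\frac{2K_2m\lambda}\Lambda-\frac{\theta\lambda}{4(x_0+z)}}_{\Psi}-\frac{K_3\lambda}{\Lambda^2}\Big(\frac\lambda4-3d\Big).
\end{equation}
Choose $K_2\ge m+4$ so large that, for $N\ge\lambda$, the term $Cr/N$ in Proposition~\ref{prop:H} is at most $K_2r/(4m\Lambda)$. We have
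\[
\frac{cx_0}N+\frac{\theta\lambda}{4(x_0+z)}\ge\sqrt{\frac{c\theta\lambda}N}-\frac{cz}N,
\]
and $1/N\le\lambda/(\lambda_0N)$. So there is a $C_2$ such that
\[
\Psi\le-c\sqrt{\lambda/\Lambda}-\frac{K_2r}{4m\Lambda}\qquad\text{for }N\ge C_2\lambda.
\]
In all states, $\Psi\le C-\theta\lambda/(4(x_0+z))$.

Choose $K_3$ so that the right side of \eqref{eq:master} is at most $-1$ when $N\le C_2\lambda$ and $d\le\lambda/24$. Then choose $C_3\ge C_2$ so that $3K_3\lambda/\Lambda\le K_2/(4m)$ for $N\ge C_3\lambda$. Since $d\le r$, we have shown that $QV\le-cV\sqrt{\lambda/\Lambda}$ whenever $d\le\lambda/24$ or $N\ge C_3\lambda$.

In the remaining states, $N<C_3\lambda$, and $Z_j+z\ge c\lambda$ for all $j$ by Lemma~\ref{lem:rates}(b). Also $QV/V\le C-\theta\lambda/(4(x_0+z))$. So either $QV\le-V$, or $x_0+z\ge c\lambda$. In the latter case, $M_{ij}+z'\ge c\lambda$ when $m\ge3$, so every summand of $G$ is bounded above, and $V$ and $QV$ are at most constants. The same is true when $\Lambda<C_1$.

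Finally, $V\ge c(1+N/\lambda)^{K_2-m-1}\ge c(1+N/\lambda)^3$. Hence there is a constant $V_0$, independent of $\lambda$, such that
\begin{equation}\label{eq:final}
QV\le-c(1+N/\lambda)^2+C\ind{V\le V_0}.
\end{equation}
The set $\{V\le V_0\}$ is finite, so the Foster--Lyapunov criterion applies.
\end{IEEEproof}

\section{Scaling of Swarm Size and Sojourn Time}

{\bf Kingman moment bound} (see~\cite{zh}): {\it If an irreducible chain is positive recurrent, and $V,f,g\ge0$ satisfy $QV\le-f+g$, then $\E f\le\E g$ in stationarity.}

\begin{theorem}\label{thm:scale}
For every $m\ge2$ and $\mu,U>0$, there is a constant $C$, independent of $\lambda$, such that the following hold under DMS.
\begin{enumerate}
\item {\bf (Swarm size and sojourn time)} For all $\lambda>0$, we have $\E N\le C\lambda$ and $W\le C$.
\item {\bf (Tails)} For $\lambda\ge C$, we have $\E N^2\le C\lambda^2$ and $\Prob(N>C\lambda)\le C/\lambda$.
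\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All claims but the last follow by applying the Kingman bound to \eqref{eq:light} and \eqref{eq:final}.

For the last, let $f$ be the convex $C^1$ function that vanishes on $[0,V_0]$, has slope one on $[2V_0,\infty)$, and is quadratic in between. We apply Taylor's formula to $Qf(V)$. Since $|\Delta G|\le1$, the second-order term vanishes unless $V\le6V_0$.

On that set, $N\le C\lambda$, and hence $Z_j+z\ge c\lambda$ and $x_0+z\ge c\lambda$. So the jumps of $V$ are $O(1/\lambda)$, and their total rate is $O(\lambda)$. With \eqref{eq:final}, this gives $Qf(V)\le-c\ind{V\ge2V_0}+C/\lambda$. The Kingman bound yields $\Prob(V\ge2V_0)\le C/\lambda$, and $V<2V_0$ implies $N\le C\lambda$.
\end{IEEEproof}

\section{Sojourn Time for Large Files}

In this section, $c$ and $C$ are \emph{absolute} constants, and $m$ is larger than an absolute constant. We pass to the large-system limit and prove three facts in turn. The swarm is never very large, no chunk is ever very rare, and on average almost every contact is useful.

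\subsection{The Large-System Limit}

Let $\dot x=F(x)$ be the differential equation whose right side is the mean drift of the chain with $\lambda=\mu=1$ and $U=0$. We keep all our notation, with masses in place of numbers of peers. The field $F$ is Lipschitz on the nonnegative orthant, because its download part is homogeneous of degree one and smooth away from zero. A \emph{bounded trajectory} is a bounded nonnegative solution defined for all $t\in\mathbb R$.

\begin{lemma}\label{lem:limit}
If every bounded trajectory satisfies $\limsup_{T\to\infty}T^{-1}\int_0^TN\,dt\le w$, then $\limsup_{\lambda\to\infty}W\le w$.
\end{lemma}
\begin{IEEEproof}
By Theorem~\ref{thm:scale}, the stationary laws of $x/\lambda$ are tight, and every limit point $\nu$ has compact support. Along the corresponding subsequence, $W\to\int N\,d\nu$.

We use the standard argument of Kurtz~\cite{kurtz}. On a bounded time interval, the stationary process $x/\lambda$ solves the integral form of $\dot x=F(x)$, up to a seed term of size $O(1/\lambda)$ and a martingale of variance $O(1/\lambda)$. By Gronwall's inequality, $\nu$ is invariant under the flow. The flow thus maps the support of $\nu$ onto itself, and each point of the support lies on a bounded trajectory. Invariance and Fatou's lemma give $\int N\,d\nu\le w$.
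\end{IEEEproof}

Fix a bounded trajectory, and let $N^*=\sup_tN(t)$. Since $1-N\le\dot N\le1$, we have $N\ge1$. Also
\begin{equation}\label{eq:Ndot}
\dot N\ge1-4y_j\qquad\text{for every }j.
\end{equation}

A \emph{tagged peer} follows DMS at rate one, and draws its samples at time $t$ from the distribution $x(t)/N(t)$. Let $A_t^\tau$ be the type of a tagged peer that is born empty at time $\tau$, with $A_t^\tau=\emptyset$ after its departure. The differential equation is the forward equation of this chain with a unit source. So, for $t_0<t$,
\begin{equation}\label{eq:rep}
x_a(t)=\sum_{a'}x_{a'}(t_0)\Prob(A_t=a\mid A_{t_0}=a')+\int_{t_0}^t\Prob(A_t^\tau=a)\,d\tau.
\end{equation}

The next lemma uses the principle of Crandall and Tartar~\cite{ct}, that an order-preserving map which conserves mass is an $L^1$ contraction.

\begin{lemma}\label{lem:tag}
(a) Tagged peers with initial types $a\subseteq a'$ can be coupled so that the inclusion persists and the difference in size never increases. In particular, $q_i(\tau,t)\triangleq\Prob(i\in A_t^\tau)$ is nondecreasing in $\tau$.

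(b) If $f$ changes by at most one when a chunk is added to its argument, then $\operatorname{Var}f(A_t^\tau)\le m$.
\end{lemma}
\begin{IEEEproof}
(a) Give both peers the same ticks, the same samples, and the same fresh uniform ordering of $[m]$ at each tick. Each peer takes the first offered chunk that it lacks. If the second peer takes a chunk of $a$, then the first takes the same chunk. If the first peer downloads, then so does the second.

(b) By (a), the martingale $s\mapsto\E[f(A_t^\tau)\mid A_s^\tau]$ has jumps of size at most one. It jumps at most $m$ times, and between jumps it is continuous and of finite variation. So its quadratic variation is at most $m$.
\end{IEEEproof}

From now on, for a fixed chunk $j$, we write $\rho=1-\gamma=\varepsilon+h$, whether or not the club is the most numerous type. Call a peer \emph{fresh} if it lacks at least $m/2$ chunks.

\begin{lemma}\label{lem:fresh}
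If $\int_{t-w}^t\rho\le m/12$, then the fresh mass at time $t$ is at least $w/2$. In particular, the fresh mass is always at least $m/24$. Also, $\int\rho>m/12$ on every interval of length $2\sqrt{mN^*}$.
\end{lemma}
\begin{IEEEproof}
A tagged peer downloads at rate at most $3\rho$. By Markov's inequality, one born after $t-w$ is fresh at time $t$ with probability at least $1/2$. Now use \eqref{eq:rep}. The second claim is the case $w=m/12$.

If the third claim failed, take $w=\sqrt{mN^*}$. Then $\rho\ge w/(2N^*)$ throughout the second half of the interval. This gives $\int\rho\ge m/2$, a contradiction.
\end{IEEEproof}

\subsection{Growth of a Rare Chunk}

We need a version of $Z_j$ for which the constants do not depend on $m$. Define
\[
v_k=(k+1)\omega_k,\qquad\omega_k=1-\frac{k+1}{10m}\quad(1\le k<m),\qquad Y=\sum_{b\not\ni j}v_{|b|}x_b.
\]
The weights $v_k$ are increasing, and $0.9\le\omega_k\le1$. We have $\dot Y\ge-Y$. So if $Y$ vanished at some time, it would vanish at all earlier times, contradicting \eqref{eq:Ndot}. Hence $Y>0$.

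Let $L=\sum_{a\text{ young}}|a|x_a$, and let $e_i$ be the mass of young peers that lack $i$.

\begin{lemma}\label{lem:grow}
We have $\dot Y\ge\sum_{b\not\ni j}x_bg_b$, where the $g_b$ satisfy the following bounds.

(a) If $\gamma\le1/10$ and $h\le1/10$, then $g_b\ge1/5$.

(b) If $|b|=k\ge2$, then $g_b\ge\varepsilon k/(10m)+\varepsilon^2-5h$.

(c) If $\gamma\ge1/10$, then $g_{\{i\}}\ge L/(100N)-6e_i/N-6h$.
\end{lemma}
\begin{IEEEproof}
Let $g_b$ be the gain minus the loss per unit mass of type $b$. The gain is the weight created by samples in which $b$ is the only holder. The loss is the weight that $b$ loses through its own downloads.

(a) A young peer of level $l$ that is offered $j$ takes it with probability at least $1/(l+1)$. So the gain is at least $3\varepsilon(1-h)^2\cdot0.9>1.7$. The loss is at most $1$ if $|b|\ge2$, and at most $2\cdot3/4$ if $|b|=1$, by Lemma~\ref{lem:offer}(a).

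(b) If the other two samples are in the club, then a young peer of level $l$ gains expected weight at least $v_l/(1+\min(l,k))\ge\omega_k$. For any other pair of non-holders, it gains at least $0.9$. Let $P=(\gamma+\varepsilon)^3-\gamma^3$, so that $P\ge\varepsilon(1-h)^2$. The gain is at least
\[
3\varepsilon\big[\gamma^2\omega_k+0.9\,\varepsilon(2\gamma+\varepsilon)\big]\ge P\omega_k+\varepsilon^2(1-h).
\]
The holder downloads at rate at most $1-\gamma^3\le P+3h$. Each download loses $v_k-v_{k-1}=\omega_k-k/(10m)\le1$. Subtracting gives (b).

(c) When the other two samples are in the club, the offer has at most two chunks. So the gain is at least $3\gamma^2\cdot0.45L/N$. The loss is at most $6u_i/N\le6(e_i/N+h)$.
\end{IEEEproof}

Call a time \emph{congested} if $\gamma\ge1/10$, $Y<e$, and $L<1200e_i$ for some $i\ne j$. Whenever $\gamma\ge1/10$ or $h\le1/10$, we have
\begin{equation}\label{eq:logY}
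\frac{d}{dt}\log Y\ge\frac{c\rho}m-Ch\ind{\gamma\ge1/10}-C\rho\ind{\text{congested}}.
\end{equation}
For $\gamma<1/10$, this is part (a) of the lemma. For $\gamma\ge1/10$, every holder satisfies $g_b\ge c\varepsilon v_{|b|}/m-6h$, except for types $\{i\}$ with $L<1200e_i$. These types cost an additional $C\varepsilon y/Y$ at most, and this is at most $Ch$ if $Y\ge e$.

\begin{lemma}\label{lem:cong}
Let $I$ be an interval of length at most $2N_0$ on which $N_0\le N\le2N_0$. Then $\int_I\rho\ind{\text{congested}}\le Cm^{-5/8}\sqrt{N_0}$.
\end{lemma}
\begin{IEEEproof}
Let $n=\rho N$. Let $J$ be the total download rate of peers that lack at most $2400$ chunks. The derivative of $\sum_a\min(|a|,2400)x_a$ is $2400-J$, so $\int_IJ\le CN_0$. Also $\dot n\ge-J$.

We record two facts about a congested time. First, $n\le2e$, and the peers outside the club lack at most $Cn$ chunks in total. So the fresh mass is at most $Cn/m$. By Lemma~\ref{lem:fresh}, we may therefore assume that $N_0\ge cm^2$.

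Second, the young peers that lack $i$ and at most $2400$ chunks in all have mass at least $e_i/2\ge e/1200$. Such a peer downloads whenever it samples another such peer and two club members. Hence
\begin{equation}\label{eq:J}
J\ge cn^2/N=c\rho^2N.
\end{equation}

Put $n_1=m^{3/4}\sqrt{N_0}$ and $w=C'n_1/m$, where $C'$ is a large absolute constant. By \eqref{eq:J}, the congested times with $n\ge n_1$ have measure at most $CN_0m^{-3/2}$.

Now let $t$ be congested, with $n(t)<n_1$ and $[t-w,t]\subseteq I$. The fresh mass at $t$ is less than $w/2$, so $\int_{t-w}^t\rho>m/12$ by Lemma~\ref{lem:fresh}. At some time in $[t-w,t]$, therefore, $n\ge mN_0/(12w)\ge2n_1$. It follows that $\int_{t-w}^tJ\ge mN_0/(24w)$. By Fubini's theorem, such times $t$ have measure at most $Cw^2/m\le CN_0m^{-3/2}$.

The initial part of $I$ has length $w\le CN_0m^{-5/4}$, because $N_0\ge cm^2$. So the congested times have measure at most $CN_0m^{-5/4}$ in all. By \eqref{eq:J}, the integral of $\rho^2$ over them is at most $C$. The Cauchy--Schwarz inequality finishes the proof.
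\end{IEEEproof}

\subsection{Swarm Size and Chunk Frequencies}

\begin{proposition}\label{prop:size}
Every bounded trajectory has $N^*\le Cm\log^2m$.
\end{proposition}
\begin{IEEEproof}
Let $\Theta=\log N^*+m^{-5/8}\sqrt{N^*}$. We first show that $\log Y\ge-C\Theta$ at all times, for every $j$.

While $Y\le1/8$, we have $\dot N\ge1/2$ by \eqref{eq:Ndot}, and $h\le1/10$. So any such period starts at a finite time, at which $Y=1/8$. During the period, $\int h\le\frac14\int\dot N/N\le\log N^*$. Split the period at the times when $N$ doubles, and apply Lemma~\ref{lem:cong} to each piece. The bounds form a geometric series, so \eqref{eq:logY} gives the claim.

Now choose $t_1$ with $N(t_1)\ge0.99N^*$, and let $T=N^*/100$. Then $N\ge0.97N^*$ on $[t_1-2T,t_1]$. Put $I=[t_1-2T,t_1-T]$.

\textbf{Case 1: some $j$ has $u_j\ge T$ throughout $I$.} Let $r_j$ be the download rate of $j$. Since $\dot u_j=1-r_j$, we have $\int_Ir_j\le2N^*$. Lemma~\ref{lem:offer} gives $r_j\ge cy/m$ on $I$, and $r_j\ge cy$ when $\gamma\ge1/10$. Therefore $\int_Ih\ind{\gamma\ge1/10}\le C$, and the set $\{t\in I:y>N^*/20\}$ has measure at most $Cm$.

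Delete from $I$ those components of this set in which $h$ exceeds $1/10$ at some time. In each of them, except possibly the first, $y$ rises by at least $N^*/25$. Since $\dot y\le r_j$, we have deleted at most $C$ components.

On each remaining interval, \eqref{eq:logY} applies. Also $\log Y$ rises by at most $C\Theta$ on each, because $Y\le mN^*$. With Lemma~\ref{lem:cong}, this gives $\int_I\rho\le Cm\Theta$. Comparing with the last claim of Lemma~\ref{lem:fresh}, we get
\[
\sqrt{N^*/m}\le C\Theta=C\log N^*+Cm^{-1/8}\sqrt{N^*/m}.
\]
For large $m$, this implies that $N^*\le Cm\log^2m$.

\textbf{Case 2: every $u_j$ is below $T$ at some time in $I$.} Then $u_j\le3T\le N/30$ on $[t_1-T,t_1]$, for all $j$. Call a type \emph{small} if $|a|<m/3$. Small types have mass at least $0.9N$, and any three of them hold a common chunk.

Suppose that a peer of type $a$ first samples a small type $b$ with $a\cap b\ne\emptyset$. Fix $i\in a\cap b$. With probability at least $(0.9-1/30)^2\ge3/4$, the other two samples are small and hold $i$, and then $i$ is offered. Let $\Phi=\sum_ax_a\sum_{k\le|a|}1/k$. We obtain
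\[
\dot\Phi\le2\log m-\frac3{4N}\sum_{a,b\text{ small}}x_ax_b\frac{|a\cap b|}{|a||b|}
=2\log m-\frac3{4N}\sum_i\Big(\sum_{a\ni i,\ a\text{ small}}\frac{x_a}{|a|}\Big)^2\le2\log m-\frac{cN^*}m.
\]
Integrate over $[t_1-T,t_1]$, and use $0\le\Phi\le2N^*\log m$. This gives $N^*\le Cm\log m$.
\end{IEEEproof}

Put $\kappa=\log^3m$, so that $m/24\le N\le\kappa m$ at all times.

\begin{proposition}\label{prop:freq}
Every bounded trajectory has $\pi_j(t)\ge\kappa^{-7}$ for all $j$ and $t$.
\end{proposition}
\begin{IEEEproof}
The quantity $Y$ can fall quickly when many holders are about to leave. We therefore count only the heaviest holders, up to a total mass $n_0=m/\kappa^4$. Define
\[
\tilde Y=\min_{\vartheta\ge0}Y_\vartheta,\qquad Y_\vartheta=\vartheta n_0+\sum_{b\not\ni j}(v_{|b|}-\vartheta)^+x_b.
\]
The minimum is attained in the finite set $\{0,v_1,\dots,v_{m-1}\}$. So $\tilde Y$ is Lipschitz, and at almost every time its derivative is $\dot Y_\vartheta$ for a minimizer $\vartheta$ in this set. Let $\zeta=n_0m/\kappa^2$. We claim that
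\begin{equation}\label{eq:tildeY}
\frac d{dt}\tilde Y\ge\frac{c\tilde Y}{m\kappa^2}\qquad\text{almost everywhere on }\{\tilde Y\le\zeta\}.
\end{equation}

Suppose first that $\vartheta=0$. Minimality gives $y\le n_0$. By Lemma~\ref{lem:fresh}, $h\le24/\kappa^4$, $\varepsilon\ge1/(48\kappa)$ and $L\ge m^2/96\ge1200N$. Lemma~\ref{lem:grow} then gives $g_b\ge c/\kappa^2$ for all $b$, which proves \eqref{eq:tildeY}.

Suppose next that $\vartheta>0$. Then $\vartheta\le m/\kappa^2$. Minimality gives $y\ge n_0$, and shows that the holders of weight greater than $\vartheta$ have mass at most $n_0$. So, as in Lemma~\ref{lem:grow}(a), $Y_\vartheta$ loses weight at rate at most $1.5n_0$.

Call a peer \emph{old} if it lacks at most $100m/\kappa^2$ chunks. Since $Y_\vartheta\le\zeta$, holders that are not old have mass at most $n_0/89$. Hence old holders have mass at least $n_0/2$, and fresh non-holders have mass at least $m/48$. A peer of type $a$ that is not old adds at least $0.89|a|$ to $Y_\vartheta$ when it obtains $j$. We bound the gain in three cases.
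\begin{itemize}
\item Suppose that old non-holders have mass at least $N/10$. A sample of one old holder and two old non-holders offers $j$, and offers at most $300m/\kappa^2$ chunks. Fresh recipients therefore contribute at least $c\,m\cdot(n_0/N)\cdot(\kappa^2/m)\cdot m\ge c\kappa n_0$.
\item Suppose that old non-holders have mass less than $N/10$, and that $h\le1/10$. The other non-holders contribute at least $3h(1-h)^2\cdot0.8N\cdot0.89\ge1.7y\ge1.7n_0$.
\item Suppose that $h>1/10$. Since $1-h\ge1/(48\kappa)$, fresh recipients contribute at least $c\,h(1-h)^2m\ge c\kappa^2n_0$.
\end{itemize}
In each case $\dot Y_\vartheta\ge n_0/5$, which proves \eqref{eq:tildeY}.

If $\tilde Y<\zeta$ at some time, then \eqref{eq:tildeY} forces $\tilde Y\to0$ as $t\to-\infty$. Since $\tilde Y\ge\min(Y,n_0)$, we get $y\to0$, which contradicts \eqref{eq:Ndot}. Thus $my\ge Y\ge\tilde Y\ge\zeta$ at all times, and $\pi_j\ge\zeta/(\kappa m^2)=\kappa^{-7}$.
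\end{IEEEproof}

\subsection{Wasted Contacts}

Put $s=m^{24/25}$ and $\beta=\kappa^{-10}m^{-3/25}$.

\begin{lemma}\label{lem:window}
A tagged peer of any type at time $t_0$ holds any given chunk $i$ at time $t_0+2s$ with probability at least $\beta$. If it lacks at most $2\beta m$ chunks at $t_0$, then this probability is at least $1/2$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $u_i(t)\le s/2$ for some $t\in[t_0+s,t_0+2s]$. By \eqref{eq:rep} and Lemma~\ref{lem:tag}(a), we have $u_i(t)\ge s\,q_i(t_0,t)$. So $q_i(t_0,t)\le1/2$. By monotonicity, the same bound holds for any type at time $t_0$.

Otherwise, $1-\pi_i\ge s/(2\kappa m)$ throughout that interval. By Proposition~\ref{prop:freq}, the number of ticks at which $i$ is offered is Poisson with mean at least $3\kappa^{-7}(s/(2\kappa m))^2s\ge8\beta m$. While the peer lacks $i$, each such tick yields a download, and yields $i$ with probability at least $1/m$. The first claim follows since $1-\exp(-8\beta)\ge\beta$. The second follows since there are at least $2\beta m$ such ticks with probability at least $1/2$.
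\end{IEEEproof}

\begin{theorem}\label{thm:opt}
There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $\mu,U>0$, DMS satisfies
\[
\frac m\mu\le\liminf_{\lambda\to\infty}W\le\limsup_{\lambda\to\infty}W\le\frac{m+m^{0.97}}\mu.
\]
Every stable policy in this model has $W\ge(m-U/\lambda)/\mu$.
\end{theorem}
\begin{IEEEproof}
In a stable system, chunks are downloaded at long-run rate $m\lambda$, and this rate is at most $\mu\E N+U$. This proves the lower bounds. For the upper bound, we verify the hypothesis of Lemma~\ref{lem:limit}.

Apply Lemma~\ref{lem:window} on successive intervals, and take a union bound over chunks. The remaining sojourn time of any tagged peer then has an exponential tail, and has mean at most $Cs\beta^{-1}\log m$. The mean is at most $Cs\log m$ if the peer lacks at most $2\beta m$ chunks. In particular, letting $t_0\to-\infty$ in \eqref{eq:rep} gives
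\begin{equation}\label{eq:rep2}
x_a(t)=\int_{-\infty}^t\Prob(A_t^\tau=a)\,d\tau.
\end{equation}

Call a birth time $\tau$ \emph{late} at time $t$ if $\E|A_t^\tau|\le\beta m$. Let $\ell(t)$ be the mass in \eqref{eq:rep2} that comes from late birth times. At the moment when $\tau$ becomes late, Lemma~\ref{lem:tag}(b) and Chebyshev's inequality give $\Prob(|A_t^\tau|>2\beta m)\le1/(\beta^2m)$. The expected remaining sojourn time is therefore at most $Cs\log m\,(1+1/(\beta^3m))\le Cs\log m$. By Fubini's theorem,
\begin{equation}\label{eq:late}
\limsup_{T\to\infty}\frac1T\int_0^T\ell\,dt\le Cs\log m.
\end{equation}
If $\tau$ is not late, the same variance bound gives $\Prob(A_t^\tau\ne\emptyset)\ge1/2$. So the birth times that are not late have Lebesgue measure at most $2N$.

The rate of wasted contacts is $N-r$. Let $A_0,\dots,A_3$ be the types at time $t$ of independent tagged peers born at $\tau_0,\dots,\tau_3$. By \eqref{eq:rep2},
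\[
N-r=\frac1{N^3}\int\Prob\big(\text{all }A_k\ne\emptyset,\text{ and the sample }(A_1,A_2,A_3)\text{ offers nothing in }A_0\big)\,d\tau_0\cdots d\tau_3.
\]
The region in which some $\tau_k$ is late contributes at most $4\ell$. The region $\tau_1>t-2s$ contributes at most $2s$.

On the remaining region, consider $f=|(A_0\cap A_2\cap A_3)\setminus A_1|$. Each chunk counted by $f$ has count one and is lacked by $A_0$. So the contact is wasted only if $f=0$. Let $\tau=\min(\tau_0,\tau_2,\tau_3)$. Lemma~\ref{lem:window}, monotonicity and Jensen's inequality give
\[
\E f\ge\beta\sum_iq_i(\tau,t)^3\ge\beta^4m.
\]
For independent variables, the variance is at most the sum of the expected conditional variances in each variable (the Efron--Stein inequality~\cite{blm}). So Lemma~\ref{lem:tag}(b) gives $\operatorname{Var}f\le4m$, and hence $\Prob(f=0)\le4/(\beta^8m)$. Altogether,
\[
N-r\le4\ell+2s+\frac{64N}{\beta^8m}\le4\ell+2s+64\kappa^{81}m^{24/25}.
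\]
Since $\dot\Omega=m-r$ and $\Omega$ is bounded, the time average of $r$ is $m$. By \eqref{eq:late}, the upper time average of $N$ is at most $m+C\kappa^{81}m^{24/25}$. This is at most $m+m^{0.97}$ for large $m$.
\end{IEEEproof}

\section{Conclusion}

Suppressing the mode of three random samples stabilizes a swarm for every number of chunks and every arrival rate, and keeps the sojourn time bounded as demand grows. The rule lets common chunks leak near a one-club, but the leak is too slow to remove the holders of the rare chunk before they replace themselves. For large files under heavy load, the rule wastes a vanishing fraction of contacts.

Several questions remain. We expect that the excess $m^{0.97}$ is far from the truth. We have not shown that the sojourn time is near-optimal at moderate arrival rates. Our proofs also use the memoryless three-peer sample, so they do not cover the exponentially weighted variant proposed in~\cite{rps}.

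\begin{thebibliography}{99}
\bibitem{cohen} B.~Cohen, ``Incentives build robustness in BitTorrent,'' in \emph{Workshop on Economics of Peer-to-Peer Systems}, 2003.
\bibitem{hz} B.~Hajek and J.~Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol.~1, no.~2, pp.~246--273, 2011.
\bibitem{rps} V.~Reddyvari, P.~Parag, and S.~Shakkottai, ``Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
\bibitem{mv} L.~Massouli\'e and M.~Vojnovi\'c, ``Coupon replication systems,'' \emph{IEEE/ACM Trans. Netw.}, vol.~16, no.~3, 2008.
\bibitem{zh} J.~Zhu and B.~Hajek, ``Stability of a peer-to-peer communication system,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.
\bibitem{reittu} H.~Reittu, ``A stable random-contact algorithm for peer-to-peer file sharing,'' in \emph{Proc. IFIP Int. Workshop on Self-Organizing Systems}, 2009, pp.~185--192.
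\bibitem{nre} I.~Norros, H.~Reittu, and T.~Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, vol.~67, pp.~183--206, 2011.
\bibitem{oan} B.~O\u{g}uz, V.~Anantharam, and I.~Norros, ``Stable distributed P2P protocols based on random peer sampling,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~5, 2015. See also arXiv:1107.3166.
\bibitem{bw} O.~Bilgen and A.~B. Wagner, ``A new stable peer-to-peer protocol with non-persistent peers,'' arXiv:1708.09087, 2017.
\bibitem{kms} N.~Khan, M.~Moharrami, and V.~Subramanian, ``Rarest-first with probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.
\bibitem{mt} S.~P. Meyn and R.~L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Adv. Appl. Probab.}, vol.~25, pp.~518--548, 1993.
\bibitem{kurtz} T.~G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Appl. Probab.}, vol.~7, pp.~49--58, 1970.
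\bibitem{ct} M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, pp.~385--390, 1980.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013, Theorem~3.1.
\end{thebibliography}

\end{document}
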